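# Interior-Point Algorithms for Semidefinite Optimization Based on Kernel Functions with Subquadratic Growth: the Role of the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the large-update primal-dual algorithm for semidefinite optimization (SDO) based on a kernel function with growth degree $0\le p<1$ and barrier degree $q>1$. The simple kernel function of Wang, Bai and Roos has $p=0$. The known iteration bound is $O(n^\gamma\log\frac n\epsilon)$, where $\gamma=\frac{p+q}{q(p+1)}$. For a fixed kernel function, a fixed update parameter $\theta\ge\frac12$ and a proximity threshold $1\le\tau=O(n)$, we prove that the worst-case complexity with a backtracking line search is
$$\Theta\Big(\big(n^{\frac{q+1}{2q}}+\tau^{\gamma}\big)\log\frac n\epsilon\Big).$$
The lower bound holds for all steps that cover at most a fixed fraction of the distance to the boundary. For the simple kernel function with $\tau=n$ and small $\epsilon$, it holds even if the algorithm starts on the central path, because the path can be unstable. With unrestricted step sizes, one outer iteration can still require $\Omega(\tau^{1/(p+1)})$ steps. On the other hand, with $\tau=O(1)$, $q=\log n$ and a new step size, the simple kernel function gives a large-update method with the bound $O(\sqrt n\log\frac n\epsilon)$.

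**Keywords:** semidefinite optimization, interior-point methods, kernel functions, large-update methods, lower bounds.

*AMS Subject Classification:* **90C22, 90C51, 90C60**

## 1 Introduction

Primal-dual interior-point methods (IPMs) are the standard tool for solving semidefinite optimization (SDO) problems accurately. Small-update methods need $O(\sqrt n\log\frac n\epsilon)$ iterations. Large-update methods are preferred in practice, but their classical bound is only $O(n\log\frac n\epsilon)$. Peng, Roos and Terlaky [13] reduced it to $O(\sqrt n\log n\log\frac n\epsilon)$ by means of self-regular kernel functions, all of which grow at least quadratically. The bound $O(\sqrt n\log\frac n\epsilon)$ was later reached in wide neighborhoods by a different approach, which splits the Newton direction into two parts [1, 9].

Bai and Roos [5] showed for linear optimization (LO) that quadratic growth is not needed for polynomiality. They used the *simple kernel function*
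$$\psi(t)=t-1+\frac{t^{1-q}-1}{q-1},\qquad q>1. \tag{1}$$
Wang, Bai and Roos [15] extended the method to SDO and obtained the large-update bound $O(qn\log\frac n\epsilon)$. They also asked what happens to the prototype self-regular function $\Upsilon_{p,q}$ when its growth degree $p$ is less than one. For the related functions
$$\psi_{p,q}(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},$$
the bound in [4] is
$$O\Big(qn^\gamma\log\frac n\epsilon\Big),\qquad \gamma:=\frac{p+q}{q(p+1)}. \tag{2}$$
See [3] for the general scheme of analysis and [8] for its SDO version. The exponent $\gamma$ increases as $p$ decreases. Since (2) is only an upper bound, it does not tell us whether slow growth harms the algorithm or only its analysis.

In this paper we show that the answer depends on the threshold $\tau$ that ends the inner loop, a parameter which does not appear in (2). Let the update parameter $\theta\in[\frac12,1)$ be fixed, let $1\le\tau=O(n)$, and let $n$ be large. We call a step *damped* if it covers at most a fixed fraction of the distance to the boundary. The first three results concern a fixed kernel function with degrees $0\le p<1<q$, as in Definition 2.1.

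1. With backtracking, the algorithm needs $O((n^{\frac{q+1}{2q}}+\tau^\gamma)\log\frac n\epsilon)$ iterations (Theorem 5.3). No choice of damped steps does better in the worst case (Theorem 6.6). Since $\frac{q+1}{2q}<\gamma$, this improves the exponent in (2) for small $\tau$ and shows that it is sharp for $\tau=\Theta(n)$.
2. For (1) with $\tau=n$ and small $\epsilon$, there is a problem on which damped steps need $\Omega(n\log\frac n\epsilon)$ iterations even from an exactly centered point (Theorem 6.7). A bounded number of eigenvalues separate from the others and come to carry most of the proximity measure.
3. For large $\tau$ there is an LO problem whose first outer iteration needs $\Omega(\tau^{1/(p+1)})$ steps, whatever the primal and dual step sizes are (Theorem 6.8).
4. For (1) with $q=\log n$ and fixed $\tau$, changing only the step size in [15] gives the bound $O(\sqrt n\log\frac n\epsilon)$ (Theorem 5.4).

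The closest published lower bound known to us is the $\Omega(n^{1/3})$ bound of Todd and Ye [14] for long-step methods for LO. The exponential bounds in [2] address strong polynomiality and use data of exponential length. Our main example combines two known devices: a small SDO problem with a curved boundary, as in [10], and a constraint repeated many times, as in [7]. The proofs of Lemma 5.2 and Theorem 6.8 adapt the standard upper and lower bound arguments for gradient methods [11]. In place of exponential convexity we use a singular value inequality from [6].

The paper is organized as follows. Section 2 introduces the kernel functions and the search direction, and Section 3 states the algorithm. In Section 4 we describe the effect of one step on the eigenvalues of the scaled iterate. Sections 5 and 6 contain the upper and lower bounds. Section 7 gives some concluding remarks.

We use the following notation. $E$ is the identity matrix, $A\bullet B=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ is the Frobenius norm or the 2-norm. The symbol $\oplus$ forms block diagonal matrices, $[t]_+=\max\{t,0\}$, and logarithms are natural. We write $f\lesssim g$ for $f=O(g)$ and $f\asymp g$ for $f=\Theta(g)$. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, constants depend only on $\psi$ and on the numbers $\bar\tau$, $\nu$ and $a$ of Section 3.

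## 2 Preliminaries

### 2.1 Kernel functions

By a kernel function we mean a twice continuously differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. We denote by $\varrho$ the inverse of its restriction to $[1,\infty)$.

**Definition 2.1** *Let $0\le p<1<q$. A kernel function is of type $(p,q)$ if there are $c_1,c_2>0$ such that*
$$c_1\le\frac{\psi'(t)}{t^p-t^{-q}}\le c_2\quad(t\ne1),\qquad \psi''(t)\le c_2(1+t^{-q-1})\quad(t>0). \tag{3}$$

The function $\psi_{p,q}$ is of type $(p,q)$, and (1) is its case $p=0$. For $0<p<1$ the function $\Upsilon_{p,q}$ is also of type $(p,q)$, because
$$\Upsilon_{p,q}'(t)=\frac{t^p-1}{p}+\frac{1-t^{-q}}{q}.$$
Except in Sections 5.3 and 6.5, $\psi$ is a fixed kernel function of type $(p,q)$.

For $V\succ0$ with eigenvalues $v_1,\dots,v_n$, the matrix $\psi'(V)$ is obtained by applying $\psi'$ to the eigenvalues. We put $v_{\min}=\min_iv_i$ and
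$$\Psi=\Psi(V):=\sum_{i=1}^n\psi(v_i),\qquad \delta=\delta(V):=\tfrac12\|\psi'(V)\|.$$

### 2.2 The central path and the search direction

We consider the pair
$$(P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$(D)\quad\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.$$
All matrices are symmetric of order $n$, the $A_i$ are linearly independent, and both problems are strictly feasible. The central path consists of the feasible pairs with $XS=\mu E$, $\mu>0$.

For a strictly feasible pair, the Nesterov–Todd scaling [12] is
$$D:=\big(X^{\frac12}(X^{\frac12}SX^{\frac12})^{-\frac12}X^{\frac12}\big)^{\frac12},\qquad V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$
Let $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$. As in [15], the search direction is the unique solution of
$$A_i\bullet\Delta X=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=-\psi'(V). \tag{4}$$
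We have $D_X\bullet D_S=0$, and hence $\|D_X\|,\|D_S\|\le2\delta$. A plus sign marks a quantity after a step, with $\mu$ unchanged.

## 3 The primal-dual algorithm

The algorithm of [15] is shown in Figure 1.

```
Input: a threshold τ, an accuracy ε, an update parameter θ,
       and a strictly feasible (X, y, S) with Ψ(V) ≤ τ for μ = 1.

while nμ ≥ ε do                               (outer iteration)
    μ := (1 − θ)μ
    while Ψ(V) > τ do                         (inner iteration)
        solve (4) and choose a step size α
        (X, y, S) := (X, y, S) + α(ΔX, Δy, ΔS)
```
Figure 1: Algorithm

Throughout we assume that
$$\tfrac12\le\theta<1,\qquad 1\le\tau\le\bar\tau n,\qquad 0<\epsilon\le1,$$
where $\bar\tau$ is a constant. An update of $\mu$ multiplies $V$ by
$$\beta:=(1-\theta)^{-1/2}\ge\sqrt2 .$$
The number of outer iterations is
$$J=\Big\lfloor\frac{\log(n/\epsilon)}{2\log\beta}\Big\rfloor+1 .$$

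Let $\alpha_{\max}\in(0,\infty]$ be the supremum of the step sizes that keep $X$ and $S$ positive definite. Fix constants $\nu\in[\frac12,1)$ and $a>0$.

**Definition 3.1** *A step is damped if $0<\alpha\le\nu\alpha_{\max}$. It is a descent step if $\alpha<\alpha_{\max}$ and*
$$a\,\delta^{-1-1/q}\le\alpha\le1,\qquad \Psi(V_+)\le\Psi(V)-a\,\alpha\delta^2. \tag{5}$$

A damped step may have $\alpha>1$ and may increase $\Psi$. The *backtracking rule* starts from $\alpha=\min\{1,\nu\alpha_{\max}\}$ and halves $\alpha$ until $\Psi(V_+)\le\Psi(V)-\alpha\delta^2$.

## 4 Properties of the kernel (barrier) function

### 4.1 Properties of $\psi(t)$

**Lemma 4.1** *One has*
$$\begin{array}{lll}
-\psi'(t)\asymp t^{-q},&\psi(t)\asymp t^{1-q},& 0<t\le\frac12,\\
|\psi'(t)|\asymp|t-1|,&\psi(t)\asymp(t-1)^2,&\frac12\le t\le2,\\
\psi'(t)\asymp t^p,&\psi(t)\asymp t^{p+1},&t\ge2.
\end{array}$$
*Moreover, $\psi(\beta t)\lesssim\beta^{p+1}\psi(t)$ for $t\ge2$, and $\psi(\beta t)\lesssim\psi(t)+\beta^{p+1}$ for $t\le2$.*

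**Proof:** The estimates for $\psi'$ follow from (3), and those for $\psi$ follow by integration. They give the bound on $\psi(\beta t)$ for $t\ge2$. For $t\le2$, convexity gives $\psi(\beta t)\le\max\{\psi(t),\psi(2\beta)\}$. $\square$

**Lemma 4.2** *If $\Psi\ge1$, then $\delta\gtrsim\Psi^{p/(p+1)}$ and $\min\{1,v_{\min}\}\gtrsim\delta^{-1/q}$.*

**Proof:** Let $f(s)=\min\{s,s^{2p/(p+1)}\}$, with $f(0)=0$. This function is concave, hence subadditive. By Lemma 4.1, $\psi'(t)^2\gtrsim f(\psi(t))$ for all $t$. Summing gives $\delta^2\gtrsim f(\Psi)$, which is the first claim. In particular $\delta\gtrsim1$, which proves the second claim when $v_{\min}\ge\frac12$. Otherwise we use $v_{\min}^{-q}\lesssim|\psi'(v_{\min})|\le2\delta$. $\square$

### 4.2 The eigenvalues of $V$ after a step

We need the following result, in which singular values and eigenvalues are arranged in non-increasing order.

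**Lemma 4.3** [Bhatia and Kittaneh [6]] *If $A,B\succeq0$, then for each $i$ the $i$-th singular value of $A^{\frac12}B^{\frac12}$ is at most the $i$-th eigenvalue of $\frac12(A+B)$.* $\square$

It implies that an inner iteration is a gradient step on the eigenvalues, followed by a downward error of known total size.

**Lemma 4.4** *Let $0<\alpha<\alpha_{\max}$ and $\tilde v_i:=v_i-\frac\alpha2\psi'(v_i)$. The eigenvalues $v_i^+$ of $V_+$ can be numbered so that*
$$0<v_i^+\le\tilde v_i\quad(i=1,\dots,n),\qquad \sum_{i=1}^n\big(\tilde v_i^2-(v_i^+)^2\big)=\alpha^2\delta^2 .$$

**Proof:** Put $A=V+\alpha D_X\succ0$ and $B=V+\alpha D_S\succ0$. Since $X_+S_+=\mu DABD^{-1}$, the $v_i^+$ are the singular values of $A^{\frac12}B^{\frac12}$. By (4), the $\tilde v_i$ are the eigenvalues of $\frac12(A+B)$. Lemma 4.3 gives the inequalities. Finally, $D_X\bullet D_S=0$ yields
$$\sum_i(v_i^+)^2=A\bullet B=\sum_i\big(v_i^2-\alpha v_i\psi'(v_i)\big)=\sum_i\tilde v_i^2-\alpha^2\delta^2.\qquad\square$$

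We always use this numbering, so that each eigenvalue can be followed through the inner iterations.

**Lemma 4.5** *Let $0<\omega\le v_{\min}$ and $\alpha\delta\le\omega/4$. Then $\alpha\le\alpha_{\max}/2$. Suppose that on $[\omega/2,\infty)$ the derivative of a function $f$ has Lipschitz constant $B$ and satisfies $-f'(t)\le Bt$. Then*
$$\sum_if(v_i^+)\le\sum_if(v_i)-\frac\alpha2\sum_if'(v_i)\psi'(v_i)+B\alpha^2\delta^2 .$$

**Proof:** The first claim follows from $\|2\alpha D_X\|,\|2\alpha D_S\|\le\omega$. Since $\|\tilde v-v\|=\alpha\delta$, we have $\tilde v_i\ge3\omega/4$, and then $v_i^+\ge\omega/2$ by Lemma 4.4. Hence
$$f(\tilde v_i)\le f(v_i)+f'(v_i)(\tilde v_i-v_i)+\tfrac B2(\tilde v_i-v_i)^2,\qquad f(v_i^+)\le f(\tilde v_i)+\tfrac B2\big(\tilde v_i^2-(v_i^+)^2\big).$$
Summing over $i$ proves the lemma. $\square$

## 5 Derivation of the upper bounds

### 5.1 Selection of the step size

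**Lemma 5.1** *The backtracking rule produces damped steps. They are descent steps for some $a>0$ that depends only on $\psi$.*

**Proof:** The steps are damped by construction. Apply Lemma 4.5 with $f=\psi$ and $\omega=\min\{1,v_{\min}\}$. By (3) and Lemma 4.2 we may take $B\lesssim\omega^{-q-1}\lesssim\delta^{1+1/q}$. Hence there is a constant $a\in(0,1]$ such that every $\alpha\le2a\delta^{-1-1/q}$ satisfies $\alpha\le1$, $\alpha\delta\le\omega/4$ and $B\alpha\le1$. For such $\alpha$ we have $\alpha\le\nu\alpha_{\max}$ and
$$\Psi(V_+)\le\Psi-2\alpha\delta^2+B\alpha^2\delta^2\le\Psi-\alpha\delta^2 .$$
So the halving stops at some $\alpha\ge a\delta^{-1-1/q}$. $\square$

For (1), the default step size $1/\big(q(2\delta+1)^{1/q}(4\delta+1)\big)$ of [15] also gives descent steps, by Lemmas 4.9 and 5.6 of that paper. These steps are damped by Lemma 4.5, because $v_{\min}\ge(2\delta+1)^{-1/q}$.

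### 5.2 Iteration bounds

The bound (2) rests on the first estimate in Lemma 4.2, which is attained when one large eigenvalue carries all of $\Psi$. The next lemma gives a better estimate as long as $\Psi$ is large compared with $\beta^{p+1}\tau$.

Consider one outer iteration. Let $\bar v_i$ be the eigenvalues before the update of $\mu$, and let $\Psi_0$ be the value of $\Psi$ just after it. By Lemma 4.1,
$$\Psi_0\lesssim\beta^{p+1}n,\qquad L:=\sum_{\bar v_i\ge2}\psi(\beta\bar v_i)\lesssim\beta^{p+1}\tau. \tag{6}$$

**Lemma 5.2** *If descent steps are used, then every iterate of this outer iteration satisfies $\Psi-L\lesssim\beta\sqrt n\,\delta$.*

**Proof:** Put $w_i=\max\{1,\beta\bar v_i\}$ and $H=\sum_i[v_i-w_i]_+^2$. Just after the update, $H=0$.

By Lemma 4.4, an eigenvalue $v_i\ge1$ does not increase in a step. If $v_i<1$, then $[v_i^+-w_i]_+\le\frac\alpha2|\psi'(v_i)|$. Thus a step increases $H$ by at most $\alpha^2\delta^2$, which by (5) is at most $(\Psi(V)-\Psi(V_+))/a$. Consequently $H\le\Psi_0/a\lesssim\beta^2n$ at every iterate.

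Now define $t_i=\min\{v_i,w_i\}$ if $\bar v_i\ge2$ and $v_i\ge1$, and $t_i=1$ otherwise. Then $\sum_i\psi(t_i)\le L$ and $|v_i-t_i|\le[v_i-w_i]_++2\beta$. By convexity,
$$\Psi-L\le\sum_i\psi'(v_i)(v_i-t_i)\le2\delta\big(\sqrt H+2\beta\sqrt n\big).$$
This proves the lemma. $\square$

**Theorem 5.3** *Let $\psi$ be of type $(p,q)$. With descent steps, the number $K$ of inner iterations in any outer iteration satisfies*
$$K\lesssim\beta^{1+p/q}\big(n^{\frac{q+1}{2q}}+\tau^\gamma\big).$$
*For fixed $\theta$, the total number of iterations is $O\big((n^{\frac{q+1}{2q}}+\tau^\gamma)\log\frac n\epsilon\big)$.*

**Proof:** By (5), each step decreases $\Psi$ by at least $a^2\delta^{1-1/q}$. We use the following consequence of concavity: if $0<s\le1$ and a step decreases $\Psi$ by at least $\sigma\Psi^{1-s}$, then it decreases $\Psi^s$ by at least $\sigma s$.

While $\Psi\ge2L$, Lemma 5.2 shows that the decrease is at least $c\,(\Psi/(\beta\sqrt n))^{1-1/q}$. Taking $s=1/q$ and using (6), we bound the number of these steps by a constant times
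$$(\beta\sqrt n)^{1-1/q}\,\Psi_0^{1/q}\lesssim\beta^{1+p/q}n^{\frac{q+1}{2q}} .$$

Once $\Psi<2L$, Lemma 4.2 shows that the decrease is at least $c\,\Psi^{\frac{p(q-1)}{q(p+1)}}=c\,\Psi^{1-\gamma}$. So the number of remaining steps is $O(L^\gamma)=O(\beta^{1+p/q}\tau^\gamma)$. $\square$

For example, take (1) with $q=2$ and $\tau\le n^{3/4}$. Then the algorithm of [15], with its own step size, needs only $O(n^{3/4}\log\frac n\epsilon)$ iterations.

### 5.3 The simple kernel function with $q=\log n$

The constant in Theorem 5.3 depends on $q$, so this case needs a separate argument. Let $\psi$ be given by (1) with $q=\log n$. We define
$$r_i:=[v_i^{-q}-1]_+,\qquad s:=\max\{\|r\|,\sqrt n\},\qquad \omega:=(1+s)^{-1/q},\qquad \alpha:=\frac{\omega}{36s}. \tag{7}$$
We do not require this step to decrease $\Psi$.

**Theorem 5.4** *Let $\theta$ and $\tau$ be fixed and let $n$ be sufficiently large. With the kernel function (1), $q=\log n$ and the step size (7), the algorithm needs $O(\sqrt n\log\frac n\epsilon)$ iterations.*

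**Proof:** In this proof constants depend only on $\theta$ and $\tau$. Let $\varphi(t)=t-1-\log t$ for $t\le1$ and $\varphi(t)=0$ for $t\ge1$. Then $\varphi$ is non-increasing, and
$$\tfrac12[1-t]_+^2\le\varphi(t)\le\min\{\psi(t),\tfrac12\varphi'(t)^2\}.$$
Put $\Phi=\sum_i\varphi(v_i)$. After an update of $\mu$ we have $\Phi\le\tau$.

Let $Q=\sum_{v_i>1}\psi'(v_i)^2\le n$, so that $4\delta^2=\|r\|^2+Q\le2s^2$. We have $\omega\le v_{\min}$, $\omega\le e^{-1/2}<\frac23$ and $\alpha\delta\le\omega/4$. Lemma 4.5 with $f=\varphi$ and $B=4/\omega^2$ shows that the step is feasible and that
$$\Phi_+\le\Phi-\frac\alpha2Z+\frac{\|r\|^2+Q}{(36s)^2},\qquad Z:=\sum_i\varphi'(v_i)\psi'(v_i)=\sum_ir_i\big((1+r_i)^{1/q}-1\big).$$
Concavity of $(1+t)^{1/q}$ on $[0,s]$ gives $Z\ge\|r\|^2(\omega^{-1}-1)/s\ge\|r\|^2/(3\omega s)$. Bernoulli's inequality gives $r_i\ge q|\varphi'(v_i)|$, whence $Z\ge2q\Phi$. Applying each bound to one half of $Z$, we obtain
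$$\Phi_+\le\Big(1-\frac{q\alpha}2\Big)\Phi+\frac{Q-2\|r\|^2}{(36s)^2}. \tag{8}$$

Call a step *ordinary* if $\|r\|\le\sqrt n$. By (8), an ordinary step increases $\Phi$ by at most $36^{-2}$, and any other step decreases it by at least $36^{-2}$. So it suffices to show that an outer iteration has $O(\sqrt n)$ ordinary steps. Each of them has size $\alpha\ge1/(36e\sqrt n)$.

If $v_i\le1$, concavity gives
$$1-v_i=1-(1+r_i)^{-1/q}\ge r_i(1-\omega)/s\ge\alpha r_i/2 ,$$
so $v_i^+\le1$ by Lemma 4.4. If $v_i=1+x>1$, then $\psi'(v_i)\ge qx/(1+qx)$. Hence, as long as $x$ stays positive, each step decreases the increasing concave function $x+q^{-1}\log x$ by at least $\alpha/2$.

Since $\psi(t)\ge t-2$, initially $x\le x_0:=\beta(\tau+2)$. Once the step sizes add up to $4x_0+4$, all eigenvalues are therefore at most $1+n^{-2}$, and they remain so. This takes $O(\sqrt n)$ ordinary steps. At that moment $\Phi=O(\sqrt n)$, and from then on $Q\le q^2n^{-3}\le n^{-2}$.

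Another $O(\sqrt n)$ ordinary steps have total size at least $8$. After them, (8) gives
$$\Phi\le n^{-4}O(\sqrt n)+n^{-3}O(\sqrt n)\le n^{-2}.$$
Then $|v_i-1|\le2/n$ for all $i$. Since $\psi''\le2q$ in this range, $\Psi\le4q/n\le\tau$, and the outer iteration has ended. $\square$

## 6 Derivation of the lower bounds

We may assume in this section that every outer iteration terminates. In Sections 6.1–6.4 all steps are damped, and $\lambda:=\sqrt{1-\nu}$.

### 6.1 A problem with two constraints

Let $2\le k\le n-2$, $d=n-k-2$ and $w=\sqrt{k/2}$. Problem $P(n,k)$ has $b=(1,0)^T$ and
$$A_1=\begin{pmatrix}1&0\\0&0\end{pmatrix}\oplus0_k\oplus0_d,\quad
A_2=\begin{pmatrix}0&w\\w&0\end{pmatrix}\oplus(-E_k)\oplus0_d,\quad
C=\begin{pmatrix}0&0\\0&1\end{pmatrix}\oplus0_k\oplus E_d .$$
For $x,\zeta>0$ and $\xi>w^2x^2$, the matrices
$$X=\begin{pmatrix}1&wx\\wx&\xi\end{pmatrix}\oplus xE_k\oplus\zeta E_d,\qquad
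S=\begin{pmatrix}\xi&-wx\\-wx&1\end{pmatrix}\oplus xE_k\oplus E_d \tag{9}$$
are strictly feasible, with $y=(-\xi,x)^T$. Their product is
$$XS=(\xi-w^2x^2)E_2\oplus x^2E_k\oplus\zeta E_d. \tag{10}$$
Hence $V=vE_2\oplus uE_k\oplus zE_d$, where $\mu v^2=\xi-w^2x^2$, $\mu u^2=x^2$ and $\mu z^2=\zeta$. Every positive triple $(u,v,z)$ occurs in this way, and
$$\Psi=k\psi(u)+2\psi(v)+d\psi(z).$$

**Lemma 6.1** *A step preserves the form (9). With $g=g(u):=\frac w2\psi'(u)$ and $h:=\alpha g$, one has*
$$u_+=u-\frac\alpha2\psi'(u)=u-\frac hw,\qquad v_+^2=v^2-\alpha v\psi'(v)-h^2,\qquad z_+^2=z^2-\alpha z\psi'(z). \tag{11}$$
*For a damped step,*
$$v_+^2\ge\lambda^2(v^2+h^2),\qquad z_+\ge\lambda z\quad(\text{if }d>0). \tag{12}$$

**Proof:** The matrices (9) are affine in $(x,\xi,\zeta)$. Choose increments of these parameters such that
$$2x\Delta x=-\mu u\psi'(u),\qquad \Delta\xi-2w^2x\Delta x=-\mu v\psi'(v),\qquad \Delta\zeta=-\mu z\psi'(z).$$
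The resulting direction satisfies the first two equations of (4). Differentiating (10) gives
$$\Delta XS+X\Delta S=-\mu V\psi'(V). \tag{13}$$
The left-hand side equals $\mu D(D_XV+VD_S)D^{-1}$. All these matrices are block diagonal, and $V$ is scalar on each block. So (13) is the third equation of (4). Substituting the new parameters into (10) yields (11).

For a damped step, the matrices are still positive semidefinite at step size $\alpha/\nu$. This gives $\nu v^2-\alpha v\psi'(v)-h^2/\nu\ge0$ and $\nu z^2-\alpha z\psi'(z)\ge0$. Together with (11), these imply (12). $\square$

Let $t$ stand for $v$ or $z$. If $t>2$, then (11) gives $t_+\le t-\frac\alpha2\psi'(t)$. By concavity and Lemma 4.1,
$$t_+^{1-p}\le t^{1-p}-c\,\alpha\qquad\text{if }t>2. \tag{14}$$

Given constants $g_0\ge1$ and $\kappa\in(0,1)$, we call an iterate *regular* if
$$g\ge g_0\qquad\text{and}\qquad v\ge\kappa g^{-1/q}.$$
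A regular iterate has $u>1$ and stays regular when $\mu$ is updated. By Lemma 4.1, it satisfies $\psi(v)\lesssim g$ whenever $v$ is bounded above by a constant.

**Lemma 6.2** *One can choose $\kappa$ and $g_0$, depending only on $\psi$ and $\nu$, so that every damped step from a regular iterate has the following properties.*

*(a) $h^2\le v^2-v_+^2+c_3g^{-1/q}h$, where $c_3=c_2\kappa^{1-q}$.*

*(b) $v_+\le\max\{v,2\}$ and $h\le\max\{v,2\}/\lambda$.*

*(c) $[g_+]_+\ge g-c_2h$, and the new iterate is regular if $g_+\ge g_0$.*

**Proof:** Write $\rho=g^{-1/q}\le1$. By (3), $-\alpha v\psi'(v)\le c_2(h/g)v^{1-q}\le c_3\rho h$. With (11), this proves (a).

If $v\ge1$, then $v_+\le v$ by (11). If $v<1$, then (a) gives $v_+^2\le1+c_3^2\rho^2/4$. This is at most $4$ if $g_0$ is large enough in terms of $\kappa$. Since $h\le v_+/\lambda$ by (12), we obtain (b).

On $[1,\infty)$ we have $\psi''\le2c_2$, which gives the inequality in (c). If $g_+\ge g_0$, it follows that $g_+^{-1/q}\le\rho+c_2h$. Take $\kappa\le\min\{\lambda/8,\lambda/(4c_2)\}$. It then suffices to prove
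$$v_+\ge\kappa\rho+\lambda h/4. \tag{15}$$
By (12), $v_+\ge\lambda(v+h)/2$. This gives (15) when $v+h\ge4\kappa\rho/\lambda$.

In the remaining case, $h\le4v/\lambda$ and $v\le4\kappa\rho/\lambda\le\frac12$. For small enough $\kappa$, (3) then gives
$$-\psi'(v)\ge\frac{c_1}2\Big(\frac\lambda{4\kappa}\Big)^qg\ge\Big(2+\frac8\lambda\Big)g .$$
Thus $v_+^2\ge v^2+(2+8/\lambda)hv-h^2\ge(v+h)^2$, and (15) follows again. $\square$

We fix these values of $\kappa$ and $g_0$. Summing (a) and applying the Cauchy–Schwarz inequality gives our basic count.

**Corollary 6.3** *Suppose that $K$ consecutive steps of one outer iteration start from regular iterates with $g\ge G$, and that $v\le M$ before the first of them. Let $\ell$ be $w$ times the total decrease of $u$ in these steps. Then*
$$\ell^2\le K\big(M^2+c_3G^{-1/q}\ell\big).\qquad\square$$

### 6.2 Small thresholds

**Lemma 6.4** *Let $\theta$ be fixed. There is an $\eta>0$ such that the following holds for large $n$ and $\tau\le\eta n$. On $P(n,n-2)$, started from $u=v=1$, every outer iteration has $\Omega(n^{\frac{q+1}{2q}})$ inner iterations.*

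**Proof:** Here $d=0$, and constants may depend on $\theta$. For small $\eta$, the inequality $\Psi\le\tau$ implies $|u-1|\le0.1$. So each inner loop starts with $1.27\le u\le1.1\beta$ and ends with $u\le1.1$.

Suppose that the inner loop starts from a regular iterate with $v\le M$, where $M\ge2$ is a constant. Consider the steps until $u$ first drops to $1.1$ or below. They start with $g\gtrsim\sqrt n$, and by Lemma 6.2 the iterates stay regular. Corollary 6.3 with $G\asymp\sqrt n$ and $\ell\gtrsim\sqrt n$ gives $K\gtrsim\sqrt n\cdot n^{1/(2q)}$.

It remains to show that every inner loop starts in this way. Let $\tau_0$ be a large constant, chosen below. If $\tau\le\tau_0$, then $2\psi(v)\le\tau_0$ before each update. So $v$ lies between two positive constants, which suffices for large $n$.

If $\tau>\tau_0$, we use induction with $M=2\beta$. The first inner loop starts from $u=v=\beta$, as required. At a regular iterate with $u\le1.1\beta$ and $v\le2\beta$, Lemma 4.1 gives $\Psi\lesssim g^2$. We choose $\tau_0$ so large that $\Psi>\tau_0$ then forces $g\ge\max\{2g_0,4\beta c_2/\lambda\}$. By Lemma 6.2, a step from such an iterate has $c_2\alpha\le\frac12$ and
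$$g_+\ge(1-c_2\alpha)g\ge\max\{g_0,\,e^{-2c_2\alpha}g\}.$$
Hence all iterates of the inner loop are regular.

The loop starts with $g^2\gtrsim n$ and ends with $g^2\lesssim\eta n$. So its step sizes add up to at least $c\log(c/\eta)$. By (14) and Lemma 6.2(b), the steps that start with $v>2$ have bounded total size. For small $\eta$ the loop therefore ends with $v\le2$. After the next update the iterate is regular and has $v\le2\beta$, which completes the induction. $\square$

### 6.3 Large thresholds

Now $k$ will be a large constant. Define $u^*>1$ by $k\psi(u^*)=\tau$. Then $u^*\asymp\tau^{1/(p+1)}$, and every outer iteration ends with $u\le u^*$. By convexity,
$$k\psi(u)\le\frac u{u^*}\,\tau\qquad\text{for }1\le u\le u^*. \tag{16}$$

**Lemma 6.5** *There is a $k_0$, depending only on $\psi$ and $\nu$, with the following property. Fix $k\ge k_0$ and $M\ge2$, let $n$ be large, and let $\tau\ge\sqrt n$. Suppose that before an update of $\mu$ the iterate is regular, with*
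$$u\ge n^{1/4},\qquad v\le M,\qquad \lambda\le z\le M.$$
*Let $U=\beta u$. Then the outer iteration ends at a regular iterate with $v\le\beta M$ and $z\ge\lambda$, and one of the following holds:*

*(i) it ends with $u\ge0.9\,U$;*

*(ii) it has $\Omega(U^{1+p/q})$ inner iterations and ends with $u\ge0.9\,u^*$ and $v,z\le2$.*

*The constants, and the required size of $n$, may depend on $k$ and $M$ but not on $\theta$.*

**Proof:** By (11),
$$z_+^2-1=(z^2-1)(1-\alpha\chi(z)),\qquad\chi(z):=\frac{z\psi'(z)}{z^2-1}. \tag{17}$$
The function $\chi$, extended continuously at $1$, is positive and bounded on $[\lambda,\infty)$. We choose $k_0$ so that $g(2)\ge g_0$ and $2\chi\le\lambda g(2)$ on this interval. The inequality $z\ge\lambda$ is always preserved: $z$ increases if $z<1$, and otherwise (12) applies.

As long as $u\ge2$, Lemma 6.2 shows that the iterates stay regular with $v\le\beta M$. We divide the steps into three stages and verify along the way that $u\ge2$.

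*Stage 1* consists of the initial steps that start with $v>2$. By (14), their total size is $O(\beta^{1-p})$. In these steps, either $z\ge1$ and $z$ does not increase, or $z_+^2\le1+O(\alpha)$. So $z\lesssim\beta$ at the end of the stage.

From then on $v\le2$. By Lemma 6.2(b), $\alpha\le2/(\lambda g)$, so $\alpha\chi(z)\le1$. By (17), $z$ now moves monotonically towards $1$.

*Stage 2* consists of the next steps that start with $n\psi(z)>1$. Those with $z>2$ have total size $O(\beta^{1-p})$ by (14). The others have total size $O(\log n)$ by (17), since $\chi\gtrsim1$ on $[\lambda,2]$.

Up to and including any step of these two stages, the relative decrease of $u$ is therefore at most a constant times
$$\frac{\beta^{1-p}+\log n}{U^{1-p}}\le\frac{1+\log n}{n^{(1-p)/4}} .$$
For large $n$, induction over the steps shows that $u\ge0.95\,U\ge2$ throughout both stages.

*Stage 3* consists of the remaining steps. Here $v,z\le2$ and $d\psi(z)\le1$. If a regular iterate of this stage has $u\le0.95\,u^*$, then (16) and $\psi(v)\lesssim g$ give
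$$\Psi\le0.95\,\tau+O(\tau^{p/(p+1)})\le\tau .$$
So every step of this stage starts with $u>0.95\,u^*$. It decreases $u$ by $h/w\le2/\lambda$, and thus ends with $u\ge0.9\,u^*\ge2$.

Suppose that (i) fails. Then Stage 3 takes $u$ from at least $0.95\,U$ to below $0.9\,U$. Apply Corollary 6.3 to its steps that start with $u\ge0.9\,U$. Here $v\le2$, $G\asymp U^p$ and $\ell\ge0.05\,U$. Since $p<q$, we get $K\gtrsim U^{1+p/q}$. This proves (ii). $\square$

**Theorem 6.6** *Let $\psi$ be of type $(p,q)$ and let $n$ be sufficiently large. In each case below there are an SDO problem of order $n$ with two constraints and a starting point with $\Psi\le\tau$, such that the stated bound holds for every sequence of damped steps and in every outer iteration.*

*(a) If $\sqrt n\le\tau\le\bar\tau n$, there are $\Omega(\beta^{1+p/q}\tau^\gamma)$ inner iterations, uniformly in $\theta\in[\frac12,1)$.*

*(b) If $\theta$ is fixed and $1\le\tau\le\bar\tau n$, there are $\Omega(n^{\frac{q+1}{2q}}+\tau^\gamma)$ inner iterations.*

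*In particular, for fixed $\theta$ the worst-case total number of iterations with backtracking is*
$$\Theta\Big(\big(n^{\frac{q+1}{2q}}+\tau^\gamma\big)\log\frac n\epsilon\Big).$$

**Proof:** For (a), take $P(n,k_0)$ and start from $u=u^*$, $v=z=1$. Since $p<1$, we have $0.9\,u^*\ge n^{1/4}$ for large $n$. We apply Lemma 6.5 with $M=2$. If $u\ge0.9\,u^*$ before an update, then $0.9\,U\ge0.81\sqrt2\,u^*>u^*$, so (i) is impossible. By induction, (ii) holds in every outer iteration. Finally, $U^{1+p/q}\asymp\beta^{1+p/q}\tau^\gamma$.

For (b), note that $\gamma\le1$ and
$$\gamma-\frac{q+1}{2q}=\frac{(1-p)(q-1)}{2q(p+1)}>0 .$$
If $\tau^\gamma\ge n^{\frac{q+1}{2q}}$, then $\tau\ge\sqrt n$ and (a) applies. Otherwise $\tau=o(n)$ and Lemma 6.4 applies.

The last statement follows by combining (b) with Lemma 5.1 and Theorem 5.3. $\square$

For $\tau=\Theta(n)$, part (a) matches Theorem 5.3 in its dependence on $\theta$ as well. In particular, the factor $1/\sqrt{1-\theta}$ in [15, Lemma 5.7] cannot be improved.

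### 6.4 Starting on the central path

The starting point in Theorem 6.6(a) is badly centered. We now show that the algorithm can move to such points by itself. The cause is that $\phi(t):=\psi'(t)/t$ decreases for large $t$, so that larger eigenvalues shrink at a smaller relative rate. We assume that for some $t_1\ge2$,
$$t\psi''(t)<\psi'(t)\quad\text{for all }t\ge t_1,\qquad\text{and}\qquad\psi(t_1)<\bar\tau. \tag{18}$$
For (1), this holds with $t_1=2$ and $\bar\tau=1$, because $2^q>q+1$ and $\psi(2)<1$. For every $\psi_{p,q}$ with $p<1$, it holds if $\bar\tau$ is large enough.

**Theorem 6.7** *Let $\psi$ be of type $(p,q)$ and satisfy (18). Let $\theta$ be fixed and $\tau=\bar\tau n$. There are constants $k$ and $c_4$ such that the following holds for large $n$ and $\epsilon\le n^{-c_4}$. On $P(n,k)$, started from the point with $XS=E$, every run with damped steps has $\Omega(n^\gamma\log\frac n\epsilon)$ inner iterations.*

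**Proof:** Constants may depend on $\theta$ and $t_1$. Choose $t_2>t_1$ and $\eta>0$ with $\psi(t_2)\le(1-2\eta)\bar\tau$, and put $M=\varrho(2\bar\tau)$. Since $d\ge n/2$, every outer iteration ends with $z\le M$.

The start is $u=v=z=1$. By the *initial phase* we mean the outer iterations that precede the first update producing $u>\eta u^*$. Let $J_0$ be their number, and let $N$ be the number of inner iterations of the whole run.

We claim that each step of the initial phase starts from a regular iterate with
$$v\le z\le u,\qquad t_2\le z\le\beta M. \tag{19}$$
Before the first step, $u=v=z>1$ and $\psi(z)>\bar\tau$, so the claim holds there if $k\ge k_0$.

Consider a step from a regular iterate satisfying (19). By Lemma 6.2(b), $\alpha\le\beta M/(\lambda g(2))$. We take $k\ge k_0$ so large that this implies
$$\alpha\le1,\qquad \alpha\phi(t_1)\le\min\{\tfrac12,\,1-t_1^2/t_2^2\}.$$
By (18), $\phi'<0$ on $[t_1,\infty)$. Hence $z_+^2=z^2(1-\alpha\phi(z))\ge t_1^2$. We also have $v_+\le z_+$. This follows from Lemma 6.2(b) if $v\le t_1$, and from (11) and $\phi(v)\ge\phi(z)$ otherwise.

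For $\Lambda:=u^2/z^2$, (11) gives
$$\Lambda_+=\Lambda\,\frac{(1-\frac\alpha2\phi(u))^2}{1-\alpha\phi(z)}\ge\Lambda\Big(1+\alpha\big(\phi(z)-\phi(u)\big)+\frac{\alpha^2}4\phi(u)^2\Big).$$
Here $\Lambda\phi(u)^2=\psi'(u)^2/z^2\gtrsim1$. Since $-\phi'\gtrsim1$ on $[t_1,2\beta M]$, we also have $\phi(z)-\phi(u)\gtrsim\min\{1,\Lambda-1\}$. Therefore
$$\Lambda_+-1\ge(1+c\alpha)(\Lambda-1)+c\alpha^2. \tag{20}$$
In particular $u_+\ge z_+\ge2$, so the new iterate is regular.

Updates of $\mu$ preserve regularity, the order of $v,z,u$, and the value of $\Lambda$. At the start of the next step of the initial phase, $k\psi(u)\le\eta\tau$ by (16), and $2\psi(v)\lesssim(u^*)^p=o(n)$. Thus $\Psi>\tau$ forces $\psi(z)>(1-2\eta)\bar\tau$. As $z>1$, this gives $z\ge t_2$ and proves the claim.

Let $T$ be the sum of the step sizes in the initial phase. Each update multiplies $z$ by $\beta$, and each step multiplies it by at least $e^{-\alpha\phi(t_1)}$. Hence $J_0\lesssim T+1$.

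Suppose that $T\ge2$. Some initial segment of the steps has total size between $1$ and $2$. By (20) and the Cauchy–Schwarz inequality, it raises $\Lambda-1$ to at least $c/N$. The remaining steps multiply $\Lambda-1$ by at least $e^{c(T-2)}$. Since $\Lambda\le(u^*)^2\lesssim n^2$, we get $T\lesssim\log(n+N)$. So in all cases
$$J_0\lesssim\log(n+N).$$

If the run continues after the initial phase, the iterate is then regular, with $u>\eta u^*/\beta\ge n^{1/4}$, $v\le M$ and $1\le z\le M$. Let $j_0$ be a constant with $1.27^{j_0}\ge\beta/\eta$. We apply Lemma 6.5 with $\beta^{j_0}M$ in place of $M$. Each occurrence of (i) multiplies $u$ by at least $1.27$ and the upper bound on $v$ by at most $\beta$. Because outer iterations end with $u\le u^*$, case (ii) occurs within $j_0$ of them. From then on it always occurs, as in Theorem 6.6. Thus
$$N\ge c\,n^\gamma\big(J-O(\log(n+N))\big).$$
If $N\ge n^\gamma J$, there is nothing to prove. Otherwise $\log(n+N)\le\log(2nJ)$, and for large $c_4$ the last factor is at least $J/2$. This proves the theorem. $\square$

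### 6.5 Arbitrary step sizes

Lemma 6.2 depends on damping. Our last result uses a different problem and needs no such condition, so it also covers exact line search.

**Theorem 6.8** *Let $\psi$ be any fixed kernel function, let $\theta$ be fixed, and let $\tau\le\bar\tau n$ be sufficiently large. There are a problem of order $n$ with diagonal data and a starting point with $\Psi\le\tau$ such that the first outer iteration has $\Omega(\varrho(\tau))$ inner iterations. This holds for all step sizes that preserve strict feasibility, even if they differ for $X$ and $S$. For type $(p,q)$ the bound is $\Omega(\tau^{1/(p+1)})$.*

**Proof:** Let
$$m=\Big\lfloor\min\Big\{\frac{\tau}{20\,\psi(1/\beta)},\frac{n-1}2\Big\}\Big\rfloor,\qquad U=0.9\,\beta\varrho(\tau).$$
By convexity $\varrho(\tau)\lesssim\tau$, so $m\gtrsim\varrho(\tau)$.

We split the coordinates of $\mathbf R^n$ into a coordinate $0$, pairs numbered $1,\dots,m$, and the rest. Let $f_0$ be $\sqrt2$ times the unit vector of coordinate $0$. For $1\le j\le m$, let $f_j$ and $f_j'$ equal $(1,1)$ and $(1,-1)$ on pair $j$ and zero elsewhere. These $2m+1$ vectors are orthogonal and have equal length. Put $f_{m+1}'=0$.

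Let $\hat x$ equal $U$ in coordinate $0$, $1$ on the pairs, and $\beta$ on the rest. Define
$$X^0=S^0=C=\beta^{-1}\mathrm{diag}(\hat x),\qquad A_j=\mathrm{diag}(f_{j-1}-f_j'),\qquad b_j=A_j\bullet X^0\quad(1\le j\le m).$$
For $\mu=1$, convexity gives $\Psi\le0.9\,\tau+2m\psi(1/\beta)\le\tau$.

The iterates stay diagonal. Write them as $\beta^{-1}\mathrm{diag}(x)$ and $\beta^{-1}\mathrm{diag}(s)$. In the first outer iteration $v_i=\sqrt{x_is_i}$, and the third equation of (4) reads
$$s_i\Delta x_i+x_i\Delta s_i=-v_i\psi'(v_i). \tag{21}$$
On coordinate $0$ and the pairs, feasibility means that
$$x=\hat x+\sum_{j=0}^m\xi_j(f_j+f_{j+1}'),\qquad s=\hat x+\sum_{j=0}^m\zeta_j(f_j-f_{j+1}'),\qquad \zeta_m=0 .$$

We claim that after $K\le m$ steps, $\xi_j=\zeta_j=0$ for all $j\ge K$. This is true for $K=0$. If it holds for some $K<m$, then $x_i=s_i=1$ on the pairs $j>K$. By (21), $\Delta x+\Delta s$ vanishes on these pairs. Hence
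$$\Delta\xi_j+\Delta\zeta_j=0\quad(K<j\le m),\qquad \Delta\xi_j-\Delta\zeta_j=0\quad(K\le j<m).$$
Together with $\Delta\zeta_m=0$, this gives $\Delta\xi_j=\Delta\zeta_j=0$ for $j>K$ and proves the claim.

The entries of $x$ on pair $j$ are $1+\xi_j\pm\xi_{j-1}$. They are positive, so $|\xi_{j-1}|\le1+|\xi_j|$. After $K\le m$ steps we therefore have $|\xi_0|\le K$, and likewise $|\zeta_0|\le K$. Thus $v_0\ge U-\sqrt2K$.

The outer iteration can end only if $v_0\le\varrho(\tau)$. Since $U\ge1.27\,\varrho(\tau)$, it has at least $\min\{m,\varrho(\tau)/6\}$ steps. $\square$

## 7 Conclusions and remarks

For fixed kernel functions of type $(p,q)$ and fixed $\theta\ge\frac12$, we have determined the worst-case complexity of the large-update algorithm with backtracking, up to a constant factor. No rule with damped steps improves it. The class includes $\Upsilon_{p,q}$ for all $0<p<1<q$, which answers the question raised in [15] for these parameters.

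The growth degree enters this complexity only through the term $\tau^\gamma$. With a small threshold, linear growth gives the exponent $\frac{q+1}{2q}$ known for quadratic growth. With $\tau=\Theta(n)$, the loss predicted by (2) does occur. The threshold should therefore be kept small when the kernel function grows slowly.

The direction in Section 6.1 solves the unsymmetrized equation (13). So Theorems 6.6 and 6.7 also hold for any symmetrization of (13) that determines the direction uniquely.

Several questions remain open. Firstly, for undamped steps we have a lower bound for one outer iteration only, and for $p>0$ its exponent $\frac1{p+1}$ is smaller than $\gamma$. Secondly, the problem $P(n,k)$ contains one non-diagonal block, and we do not know whether Theorems 6.6 and 6.7 have analogues for LO. Thirdly, we have not determined how the constants in Theorems 5.3 and 6.6 depend on $q$.
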